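# The Information Capacity of Joint Latent Spaces for Generating Hypergraphs with Prescribed Node Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent generators of attributed hypergraphs, such as ReLaSH, pass all dependence between a hyperlink and its attributes through a low-dimensional embedding. We determine how much information this embedding can carry. For node frequencies $\pi$ and hyperlink dimension $k$, the information is at most an explicit quantity $\mathcal C_k(\pi)$, obtained by dividing $k$ switches optimally among two-state Markov chains. The bound has no error term. It holds for every latent distribution and every decoder that includes nodes independently through monotone links of linear scores. When embedding norms are unrestricted, a construction attains the bound up to a factor $1-6k^{-1/3}$, uniformly in the number of nodes and their frequencies. Consequently, the KL error of ReLaSH on any attributed hypergraph law is at least the hyperlink–attribute mutual information minus $\mathcal C_k(\pi)$, and the subtracted term is asymptotically optimal as $k\to\infty$. The same formula gives the largest entropy of degree-calibrated ReLaSH. For binary outputs, it extends to latent spaces with shared and private blocks.

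## 1 Introduction

A hypergraph records groups of entities that occur together, such as the diagnoses of one patient. Each group, or hyperlink, often comes with attributes, such as the rest of the patient's record. A useful synthetic hypergraph should reproduce both the very unequal frequencies of the nodes and the dependence between hyperlinks and attributes.

Latent embedding models offer one route to this goal (Wu et al., 2024; 2025). The ReLaSH framework of Ma et al. (2026) draws an embedding from a flexible distribution and decodes it into a hyperlink and its attributes. A calibrated variant, ReLaSH$_c$, thresholds the node scores so that the degrees match the data. The theory of ReLaSH assumes that the data come from its own low-dimensional model. Since the latent distribution is unrestricted, one may hope to extend the guarantees to much richer data. We study the limit on such an extension: how much information can $k$ latent dimensions transmit to a hyperlink with given node frequencies?

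One line of earlier work counts the outputs of a linear threshold decoder. There are at most $\sum_{j\le k}\binom nj$ of them on $n$ nodes (see Cover, 1965). For outputs of size at most $s$ and fixed $k$, Clarkson & Shor (1989) reduce this to order $n^{\lfloor k/2\rfloor}s^{\lceil k/2\rceil}$, building on the upper bound theorem (McMullen, 1970). Wagner (2006) bounds the vertices of the corresponding arrangements within an absolute constant factor in all dimensions; see also Streltsova & Wagner (2025). These results treat all nodes alike, and we regard the equal-frequency case of our bound as essentially classical. Pooling the nodes discards their degrees, while applying these bounds to each degree class spends the same $k$ dimensions several times.

A second line studies when prescribed outputs can be represented. It includes separation thresholds for Gaussian designs (Candès & Sur, 2020), output layers that represent all sparse label sets (Grivas et al., 2024), and large-margin retrieval embeddings (Bangachev et al., 2026). We know of no earlier sharp trade-off between dimension and information for general degree sequences.

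Our contributions are as follows.

1. We prove an information inequality for all monotone decoders and all data distributions. It depends on the node embeddings only through the ranks of their subsets. It yields a lower bound on the KL error of ReLaSH at every sample size.
2. We construct a generator with exactly the prescribed node frequencies that attains the bound up to a factor $1-6k^{-1/3}$. For logistic decoders, the construction needs unbounded embeddings.
3. For binary outputs, we determine the capacity of latent spaces in which each of finitely many output groups reads a given subspace, asymptotically as these subspaces grow. This covers the three-block design of ReLaSH with binary attributes.

The proof counts monomials in a face ring, following Stanley (1975), with generic linear forms chosen block by block (Babson & Novik, 2006; Kalai et al., 2016). It uses the characteristic-two anisotropy idea of Papadakis & Petrotou (2020) and Karu & Xiao (2022). A connection between this idea and van Kampen's obstruction appears in Theorem 8.3 of *Of links and rings* (2026). Our Lemma 1 is a block version for linear configurations, and we claim no novelty for its mechanism. The step that produces the exact capacity is Lemma 2, which handles all allocations of dimension to nodes at once.

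Section 2 gives the setup and the construction. Section 3 states the results, Section 4 evaluates the formula in an example, and Section 5 concludes. Proofs are in the appendix.

## 2 Latent Decoders and Their Capacity

### 2.1 Notation

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, $H_b$ for the binary entropy function, and $\bar\pi=1-\pi$. A hyperlink on $[n]$ is identified with a vector in $\{0,1\}^n$. The product Bernoulli law with means $p$ is $\mu_p$. A *switch* of a binary string is a pair of unequal adjacent entries.

For vectors $Z=(z_1,\dots,z_n)$, let $\operatorname{rk}(A)=\dim\operatorname{span}\{z_i:i\in A\}$ and
$$\mathcal P(Z)=\Big\{\kappa\in[0,\infty)^n:\ \sum_{i\in A}\kappa_i\le \operatorname{rk}(A)\text{ for all }A\subseteq[n]\Big\}.$$

### 2.2 Setup and monotone decoders

**Definition 1.** A *monotone decoder* consists of vectors $z_i$ and nondecreasing functions $F_i:\mathbb R\to[0,1]$. Given $u$, it outputs independent bits with means $F_i(z_i^\top u)$. We denote their law by $Q_u$ and put $\overline Q(y)=\sup_uQ_u(y)$.

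ReLaSH splits its embedding $U$ into blocks of dimensions $(k_1,k_2,k_3)$. The hyperlink $E$ is produced from the last two blocks with the logistic links $F_i(t)=1/(1+e^{-t-\alpha_i})$. The attributes $X$ are an affine function of the first two blocks plus noise, and $E$ and $X$ are independent given $U$. We call $k=k_2+k_3$ the *hyperlink dimension* and $\pi_i=\mathbb P(E_i=1)$ the *node frequencies*.

ReLaSH$_c$ replaces each link by a step function, whose location is chosen to match $\pi_i$. It uses the same thresholds throughout a generated batch. Our bounds therefore also apply to the empirical distribution of each batch.

### 2.3 The capacity formula

For $0<\pi<1$ and $0\le\kappa\le2\pi\bar\pi$, define
$$h(\pi,\kappa)=\bar\pi H_b\Big(\frac{\kappa}{2\bar\pi}\Big)+\pi H_b\Big(\frac{\kappa}{2\pi}\Big).$$
This is the entropy rate of the stationary two-state Markov chain with mean $\pi$ and switching probability $\kappa$. Set $h(\pi,\kappa)=H_b(\pi)$ for larger $\kappa$, and $h=0$ if $\pi\in\{0,1\}$. In $\kappa$, the function is concave and nondecreasing, and it vanishes at zero. Define
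$$\mathcal C(Z,\pi)=\max_{\kappa\in\mathcal P(Z)}\sum_ih(\pi_i,\kappa_i),\qquad 
\mathcal C_k(\pi)=\max_{\kappa\ge0,\ \sum_i\kappa_i\le k}\ \sum_ih(\pi_i,\kappa_i). \tag{1}$$
If $z_i\in\mathbb R^k$, then $\mathcal C(Z,\pi)\le\mathcal C_k(\pi)$. Concavity gives $\mathcal C_{ck}\ge c\,\mathcal C_k$ for $0\le c\le1$.

Suppose all $\pi_i\in(0,1)$. Until $\mathcal C_k$ reaches its ceiling $\sum_iH_b(\pi_i)$, its maximizer gives every node the same odds ratio $(\pi_i-\kappa_i/2)(\bar\pi_i-\kappa_i/2)/(\kappa_i/2)^2$. It can thus be computed by a one-dimensional search. The bound $H_b(x)\le x\log(e/x)$ and the log-sum inequality also give
$$\mathcal C_k(\pi)\le k\log\frac{e\,n_\pi}{k}\quad\text{for }k\le n_\pi:=2\sum_i\sqrt{\pi_i\bar\pi_i}. \tag{2}$$

### 2.4 A generator based on runs

Order the nodes so that $0<\pi_1\le\dots\le\pi_n<1$. Fix $k\ge5$ and numbers $0\le\kappa_i\le2\pi_i\bar\pi_i$. Draw independent uniform variables $\Xi_0,\dots,\Xi_n$ on $[0,1]$ and independent coins $\xi_i$ with means $r_i=\kappa_i/(2\pi_i\bar\pi_i)$.

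Start from $V_0=\Xi_0$. If $\xi_i=1$, *refresh* by setting $V_i=\Xi_i$; otherwise set $V_i=V_{i-1}$. Let $Y_i=\mathbf 1\{V_i\le\pi_i\}$, and let $S_i$ count the switches of $Y_1,\dots,Y_i$, with $S_0=0$.

To limit the number of switches, let $\tau$ be the first refresh time $i$ with $S_{i-1}\ge k-4$, or $\infty$ if there is none. The output is
$$\tilde Y_i=\mathbf 1\{V_{\min(i,\tau)}\le\pi_i\}. \tag{3}$$
We will show that $\tilde Y$ has means exactly $\pi$ and at most $k-1$ switches. It is therefore the sign pattern of a polynomial of degree below $k$, whose coefficients serve as the embedding.

## 3 Theoretical Results

The first theorem requires no relation between the data and the decoder.

**Theorem 1** (Information inequality). *For every monotone decoder with embeddings $Z$, and every random $Y\in\{0,1\}^n$ with means $\pi$,*
$$H(Y)+\mathbb E\log\overline Q(Y)\le\mathcal C(Z,\pi).$$
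*In particular, if $Y$ is generated by this decoder from any random $U$, then $I(U;Y)\le\mathcal C(Z,\pi)$.*

The quantity $-\log\overline Q(Y)$ is the likelihood loss after the best embedding of $Y$ has been found. Theorem 1 therefore bounds the reconstruction loss of every encoder from below. It also bounds the generation error.

**Corollary 1** (KL lower bound). *Let $\mathbb P$ be any law of a hyperlink $E$ and Euclidean attributes $X$, with node frequencies $\pi$. Every ReLaSH law $\mathbb Q$ of hyperlink dimension $k$ satisfies*
$$\mathrm d_{\rm KL}(\mathbb P\,\|\,\mathbb Q)\ge I_{\mathbb P}(E;X)-\mathcal C_k(\pi).$$
*This holds for every $k_1$, every latent distribution and every attribute decoder.*

The corollary is consistent with the well-specified guarantees of Ma et al. (2026). It identifies data to which those guarantees cannot be extended by more samples or a better latent generator. The next theorem shows that $\mathcal C_k(\pi)$ is the correct cutoff.

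**Theorem 2** (Capacity). *Let $n,k\ge1$ and $\pi\in(0,1)^n$. Consider generators with hyperlink dimension $k$, node frequencies exactly $\pi$, an arbitrary latent distribution and unrestricted parameter norms. Each of the following suprema lies in*
$$\big[(1-6k^{-1/3})\,\mathcal C_k(\pi),\ \ \mathcal C_k(\pi)\big]:$$

1. *the supremum of $I(U;E)$ over ReLaSH generators;*
2. *the supremum of $I(E;X)$ over ReLaSH generators;*
3. *the supremum of $H(E)$ over ReLaSH$_c$ generators.*

*For the lower bound in part 2, dimensions $(0,k,0)$ and one Gaussian attribute suffice.*

The relative error is uniform in $n$ and $\pi$, so the theorem covers sparse, dense and arbitrarily heterogeneous hypergraphs. Taking $\mathbb P=\mathbb Q$ shows that $\mathcal C_k(\pi)$ in Corollary 1 cannot be replaced by anything below $(1-6k^{-1/3})\mathcal C_k(\pi)$. We do not claim that the corollary is tight for each individual $\mathbb P$.

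VC dimension alone does not give this capacity. The family of all $k$-subsets has VC dimension at most $k$ and supports entropy about $k\log(n/k)$ when $n\gg k$. By (2), a $k$-dimensional monotone decoder with the same frequencies carries at most about half as much.

If $\mathbb Q$ has node frequencies $\pi$, then $\mathrm d_{\rm KL}(\mathbb Q\|\mu_\pi)=\sum_iH_b(\pi_i)-H(\mathbb Q)$. Part 3 thus determines how much dependence among nodes the calibration step must introduce.

**Corollary 2** (Cost of calibration). *Under the conditions of Theorem 2, put $\Delta=\sum_iH_b(\pi_i)-\mathcal C_k(\pi)$. The infimum of $\mathrm d_{\rm KL}(\mathbb Q\|\mu_\pi)$ over ReLaSH$_c$ hyperlink laws lies between $\Delta$ and $\Delta+6k^{-1/3}\mathcal C_k(\pi)$.*

We next allow different outputs to read different parts of the latent space. Partition the binary outputs into $G$ groups with frequency vectors $\pi^1,\dots,\pi^G$, all with entries in $(0,1)$. Require the embeddings of group $g$ to lie in a given subspace $L_g$.

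**Theorem 3** (Shared and private dimensions). *Let $k_0=\min_g\dim L_g\ge1$, and define*
$$\mathcal C^*=\max\Big\{\sum_g\mathcal C_{x_g}(\pi^g):\ x\ge0,\ \ \sum_{g\in\mathcal G}x_g\le\dim\sum_{g\in\mathcal G}L_g\ \text{ for all }\mathcal G\subseteq[G]\Big\}.$$
*Over all monotone decoders and latent laws with this structure and these frequencies,*
$$\big(1-8(G/k_0)^{1/4}\big)\,\mathcal C^*\le\sup I(U;Y)\le\mathcal C^*.$$

For the three-block design with binary attributes of frequencies $\pi^X$ and nodes of frequencies $\pi^E$, this becomes
$$\mathcal C^*=\max_{0\le x\le k_2}\big\{\mathcal C_{k_1+x}(\pi^X)+\mathcal C_{k_3+k_2-x}(\pi^E)\big\}.$$
Thus, as $k_1+k_2$ and $k_2+k_3$ grow, sharing $k_2$ dimensions carries asymptotically the same total information as dividing them optimally between the two sides.

All the upper bounds rest on a weighted count of the cells of a hyperplane arrangement. Put
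$$\lambda(p,\zeta)=\frac{1+\sqrt{1-4p(1-p)(1-\zeta^2)}}2,$$
which is the largest eigenvalue of
$$T(p,\zeta)=\begin{pmatrix}1-p&\zeta\sqrt{p(1-p)}\\ \zeta\sqrt{p(1-p)}&p\end{pmatrix}.$$

**Theorem 4** (Weighted cell inequality). *Fix vectors $z_i$ and thresholds $\beta_i$. Let $\mathcal T$ consist of the $y\in\{0,1\}^n$ for which some $u$ satisfies $(2y_i-1)(z_i^\top u-\beta_i)>0$ for all $i$. For all $p\in[0,1]^n$ and $w\in[0,\infty)^n$,*
$$\mu_p(\mathcal T)\le\exp\Big(\max_{\kappa\in\mathcal P(Z)}w^\top\kappa\Big)\prod_{i=1}^n\lambda(p_i,e^{-w_i}).$$

## 4 Numerical Illustration

Take $n=2230$, the number of symptom codes in the medical example of Ma et al. (2026). For illustration, give all nodes the same frequency and let the mean hyperlink size be 20. Independent nodes would then have entropy about 114 nats. Table 1 evaluates (1) and the classical cell count.

| Hyperlink dimension $k$ | 2 | 8 | 16 | 32 |
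|---|---|---|---|---|
| $\log\sum_{j\le k}\binom nj$ | 15 | 51 | 93 | 165 |
| $\mathcal C_k(\pi)$ | 13 | 39 | 66 | 105 |

Table 1: Upper bounds on $I(U;E)$, rounded to the nearest nat.

If 30 nodes instead have frequency $1/3$ and the others $1/220$, the mean size is unchanged and $\mathcal C_{16}$ falls to about 61. At these small dimensions we assert only the upper bounds, since the lower bound of Theorem 2 is informative only for $k>216$.

## 5 Conclusion

We determined the information capacity of a monotone latent decoder with prescribed node frequencies, up to a relative error that vanishes with the dimension. The capacity limits the hyperlink–attribute dependence that ReLaSH can reproduce and the entropy of its calibrated variant. We leave open the exact capacity for small $k$, the capacity under bounded embedding norms, and the best KL error for a specified law above capacity.

## Appendix

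Appendix A states three lemmas. Appendix B proves them, then Theorem 4, and then the remaining results.

## A Additional Theoretical Results

Let $W_1,\dots,W_n$ be disjoint finite sets, and write $W_A=\bigcup_{i\in A}W_i$. For each nonempty $A\subseteq[n]$, fix $d_A\ge1$ and vectors $(a_j^A)_{j\in W_A}$ in $\mathbb R^{d_A}$. Assume they are in *general position*: any $d_A$ or fewer are linearly independent. A *relation* is a nonzero $c\in\mathbb R^{W_A}$ with $\sum_jc_ja_j^A=0$, for some $A$.

Introduce independent indeterminates $M_{(i,l),j}$ for $1\le l\le|W_i|$ and $j\in W_i$. Set $M_{(i,l),j}=0$ for $j\notin W_i$. Define
$$\mathbb F=\mathbb F_2(M),\qquad R=\mathbb F[x_j:j\in W_{[n]}],\qquad \vartheta_{i,l}=\sum_jM_{(i,l),j}x_j.$$
The *multidegree* of a monomial lists its degrees in the $n$ blocks. Each block of $M$ is invertible, so the monomials in the $\vartheta_{i,l}$ form a basis of $R$ in each multidegree.

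Write $x^S=\prod_{j\in S}x_j$. Let $\mathcal I$ be the ideal generated by the monomials $x^{\{j:c_j>0\}}$, where $c$ ranges over all relations.

**Lemma 1.** *Fix a nonempty $A$ and integers $t_i\ge0$ with $2t_i\le|W_i|$, with $t_i=0$ outside $A$, and with $2\sum_it_i>d_A$. Suppose a linear functional $\omega:R\to\mathbb F$ vanishes on $\mathcal I$ and on the ideal generated by $\{\vartheta_{i,l}:l\le2t_i\}$. Then $\omega$ vanishes in multidegree $(t_1,\dots,t_n)$.*

For a finite sequence $\nu$ of nonnegative integers, define
$$J(\nu)=\max\Big\{t\ge0:\ \sum_{l>2t}\nu_l\ge t\Big\}.$$
The integers $t$ satisfying this inequality form an initial interval. Call an exponent vector $\nu=(\nu_1,\dots,\nu_n)$, with blocks $\nu_i$ of length $|W_i|$, *good* if
$$2\sum_{i\in A}J(\nu_i)\le d_A\quad\text{for all nonempty }A.$$

**Lemma 2.** *In each multidegree, $R/\mathcal I$ is spanned by the monomials $\vartheta^\nu$ with $\nu$ good.*

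**Lemma 3.** *Let $0<p<1/2$, $\theta=p/(1-p)$ and $N'\sim\operatorname{Bin}(N,1-p)$. Given $N'$, let $\nu$ have $N'$ independent entries with $\mathbb P(\nu_l=j)=(1-\theta)\theta^j$ for $j\ge0$. Then, for $0<\zeta\le1$,*
$$\mathbb E\,\zeta^{2J(\nu)}\le\zeta^{-2}\lambda(p,\zeta)^{N-1}.$$

## B Proofs of Main Results

*Proof of Lemma 1.* We use only the variables in $W_A$. Put $t=\sum_it_i\ge1$. Let $M'$ consist of the $2t$ rows $(i,l)$ of $M$ with $l\le2t_i$. For $S\subseteq W_A$ of size $2t$, write $[S]$ for the minor of $M'$ with columns $S$. Column order is irrelevant in characteristic two.

Since $2t-1\ge d_A$, appending generic coordinates to the $a_j^A$ gives vectors $a_j\in\mathbb R^{2t-1}$ in general position. Each $S$ of size $2t$ supports one linear dependence, up to scale, and all its coefficients are nonzero. Their signs give a partition $S=S^+\sqcup S^-$. This dependence is also a relation of the original vectors, so $x^{S^+}\in\mathcal I$.

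Call a map $\phi$ from the rows of $M'$ to $W_A$ *even* if all its fibers have even size. For such a map, put
$$M^\phi=\prod_rM'_{r,\phi(r)},\qquad x^{\phi/2}=\prod_jx_j^{|\phi^{-1}(j)|/2}.$$
We will prove
$$\sum_{|S|=2t}[S]\,\omega(x^{S^+})\,\omega(x^{S^-})=\sum_{\phi\text{ even}}M^\phi\,\omega(x^{\phi/2})^2. \tag{4}$$

*Step 1: the identity for evaluation at $\ell\in\ker M'$.* The left side of (4) becomes $\sum_S[S]\ell^S$. By the Cauchy–Binet formula, its square is $\det K$, where $K=M'\operatorname{diag}(\ell_j^2)M'^\top$.

The matrix $K$ is symmetric, and $K_{rr}=(\sum_jM'_{rj}\ell_j)^2=0$. In its determinant, permutations cancel with their inverses unless they are involutions, and involutions with fixed points contribute zero. Taking square roots gives
$$\sum_S[S]\ell^S=\sum_{\text{perfect matchings of the rows}}\ \prod_{\{r,r'\}}\ \sum_jM'_{rj}M'_{r'j}\ell_j^2.$$
In the expansion, an even map $\phi$ occurs once for each way to match the rows within its fibers. The number of perfect matchings of an even set is odd. This proves (4) for evaluations.

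*Step 2: cross terms.* We show that, for $\ell,\ell'\in\ker M'$,
$$\sum_S[S]\big(\ell^{S^+}\ell'^{S^-}+\ell^{S^-}\ell'^{S^+}\big)=0. \tag{5}$$
Choose $b\in\mathbb R^{2t-1}$ outside every span of $2t-2$ of the $a_j$. For a real vector $c$, put $f(c)=\prod_{c_j>0}\ell_j\prod_{c_j<0}\ell'_j$. For $D\subseteq W_A$ of size $2t-1$, let $c^D$ be the coefficients of $b$ in the basis $(a_j)_{j\in D}$.

Fix $S$. The solutions of $\sum_{j\in S}c_ja_j=b$ form a line. Along this line each coordinate changes sign once, and by the choice of $b$ no two do so together. The values of $f$ just before and after coordinate $j$ changes sign sum to $f(c^{S\setminus j})(\ell_j+\ell'_j)$. Summing over $j$ telescopes to the values at the two ends of the line:
$$\ell^{S^+}\ell'^{S^-}+\ell^{S^-}\ell'^{S^+}=\sum_{j\in S}f(c^{S\setminus j})(\ell_j+\ell'_j).$$
Hence the left side of (5) equals
$$\sum_Df(c^D)\sum_{j\notin D}[D\cup j](\ell_j+\ell'_j).$$
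Each inner sum is a determinant whose last column is $M'(\ell+\ell')=0$. This proves (5).

*Step 3: conclusion.* The field $\mathbb F$ is infinite. A polynomial vanishing on $\ker M'$ therefore lies in the ideal generated by the selected $\vartheta_{i,l}$. It follows that, on polynomials of degree at most $2t$, the functional $\omega$ is a finite linear combination of evaluations at points of $\ker M'$.

Substitute this combination into (4). Cross terms cancel on the left by (5), and on the right because squaring is additive. Step 1 then proves (4) for $\omega$.

The left side of (4) is zero because $x^{S^+}\in\mathcal I$. The nonzero $M^\phi$ are distinct squarefree monomials in the indeterminates. They are linearly independent over the squares in $\mathbb F$, as one sees by clearing denominators and comparing exponents modulo two. Thus $\omega(x^{\phi/2})=0$ for every even $\phi$ that sends the rows of each block $i$ into $W_i$. Every monomial of multidegree $(t_1,\dots,t_n)$ arises from such a map. ∎

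*Proof of Lemma 2.* Suppose the claim fails in some multidegree. Then a nonzero functional $\omega$ in that multidegree vanishes on $\mathcal I$ and on all good monomials. Extend it by zero to other multidegrees. The set $\Sigma_0=\{\nu:\omega(\vartheta^\nu)\ne0\}$ is nonempty and contains no good vector.

We construct nonempty sets $\Sigma_0\supseteq\Sigma_1\supseteq\dots\supseteq\Sigma_n$. At step $i$, let
$$t_i=\min_{\nu\in\Sigma_{i-1}}J(\nu_i).$$
Among the minimizers, choose $\nu^*$ with the largest value of $\sum_{l\le2t_i}\nu^*_{i,l}$. By the definition of $J$,
$$\sum_{l>2t_i+2}\nu^*_{i,l}\le t_i\le\sum_{l>2t_i}\nu^*_{i,l}.$$
We can therefore choose an integer vector $0\le g_i\le\nu_i^*$ with three properties:

- it agrees with $\nu_i^*$ for $l\le2t_i$;
- it vanishes for $l>2t_i+2$;
- the entries of $\nu_i^*-g_i$ sum to $t_i$.

Set $\Sigma_i=\{\nu\in\Sigma_{i-1}:\nu_i\ge g_i\}$. This set contains $\nu^*$.

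For any $\nu\in\Sigma_i$, the entries of $\nu_i-g_i$ sum to $t_i$. Hence $\sum_{l>2t_i+2}\nu_{i,l}\le t_i$, which gives $J(\nu_i)\le t_i$. Minimality of $t_i$ gives equality. The choice of $\nu^*$ then forces $\nu_i-g_i$ to vanish for $l\le2t_i$.

Now pick $\nu^\circ\in\Sigma_n$. It is not good, so some nonempty $A$ has $2\sum_{i\in A}t_i>d_A$. For $i\notin A$, reset $g_i=\nu_i^\circ$ and $t_i=0$. Define $\omega'(f)=\omega(\vartheta^gf)$.

The functional $\omega'$ vanishes on $\mathcal I$. Among the monomials in $\vartheta$, it is nonzero only on those of the form $\vartheta^{\nu-g}$ with $\nu\in\Sigma_n$. These contain no $\vartheta_{i,l}$ with $l\le2t_i$, so $\omega'$ vanishes on the ideal generated by those forms. Also $2t_i\le|W_i|$, by the definition of $J$.

Lemma 1 shows that $\omega'$ vanishes in multidegree $(t_1,\dots,t_n)$. This contradicts $\omega'(\vartheta^{\nu^\circ-g})\ne0$. ∎

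*Proof of Lemma 3.* Let $t\ge1$, and let $T_t$ be the time of the $t$-th success in independent Bernoulli$(\theta)$ trials. If $N'>2t$, the sum $\sum_{l>2t}\nu_l$ is distributed as the number of successes before failure number $N'-2t$. Therefore
$$\mathbb P(J(\nu)\ge t\mid N')=\mathbb P(T_t+t+1\le N'\mid N').$$
If $N'\le2t$, both sides are zero.

The variable $T_t+t+1$ has the law of the number of trials used by the following procedure. Use one trial; then, $t$ times, wait for a success and use one further trial.

Run these trials on the positions of $[N]$ that are retained independently with probability $1-p$. Each original position is then a success with probability $p$. Thus $\mathbb P(J(\nu)\ge t)$ is the probability that independent geometric waiting times, $t+1$ with parameter $1-p$ and $t$ with parameter $p$, sum to at most $N$.

This is also the probability that a Bernoulli$(p)$ string of length $N$ contains the subsequence $0(10)^t$. If the string has $S$ switches, it contains this subsequence whenever $S\ge2t+1$. We may therefore couple the variables so that $2J(\nu)\ge S-2$. Finally, with the unit vector $\psi=(\sqrt{1-p},\sqrt p)^\top$,
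$$\mathbb E\zeta^S=\psi^\top T(p,\zeta)^{N-1}\psi\le\lambda(p,\zeta)^{N-1}.\qquad ∎$$

*Proof of Theorem 4.* By reversing signs and using continuity, we may assume $0<p_i<1/2$. Fix $N\ge1$ and regard $\mathcal T^N$ as a family of sign patterns on $[n]\times[N]$, with $1$ written as $+$ and $0$ as $-$.

For nonempty $A$, the restrictions of these patterns to $A\times[N]$ are strict sign patterns of affine functions in $N\operatorname{rk}(A)$ variables. After homogenizing, they are strict sign patterns of linear functions $\langle a_j^A,\cdot\rangle$ in dimension
$$d_A=N\operatorname{rk}(A)+1.$$
A small perturbation, made separately for each $A$, puts the $a_j^A$ in general position and preserves these finitely many patterns.

Call $\eta\in\{+,-,\circ,*\}^{[n]\times[N]}$ *admissible* if no relation $c$, for any $A$, satisfies
$$c_j\ge0\text{ where }\eta_j=+,\qquad c_j\le0\text{ where }\eta_j=-,\qquad c_j=0\text{ where }\eta_j=*.$$
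The symbol $\circ$ imposes no condition. Every element of $\mathcal T^N$ is admissible: pairing such a relation with a vector that realizes the pattern would give a positive sum equal to zero.

Fix all symbols except one, and let $\chi$ indicate admissibility as a function of that symbol. If either sign is admissible, so is $*$. If both are, so is $\circ$. Hence $\chi(+)+\chi(-)\le\chi(\circ)+\chi(*)$, and
$$p\chi(+)+(1-p)\chi(-)\le p\chi(\circ)+p\chi(*)+(1-2p)\chi(-).$$
Apply this inequality to one coordinate at a time. We obtain $\mu_p(\mathcal T)^N\le\mathbb P(\eta\text{ is admissible})$, where the symbols are independent and those in block $i$ equal $\circ,*,-$ with probabilities $p_i,p_i,1-2p_i$.

Let $W_i$ be the positions of block $i$ not marked $*$, so that $|W_i|\sim\operatorname{Bin}(N,1-p_i)$. Condition on these sets, and form $R$ and $\mathcal I$ as in Appendix A. The set $\Phi$ of positions marked $\circ$ contains each element of $W_i$ independently with probability $\theta_i=p_i/(1-p_i)$. The pattern is admissible exactly when $x^\Phi\notin\mathcal I$.

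Give the positions of each $W_i$ independent geometric exponents as in Lemma 3, and call the resulting vector $\nu$. Its support has the law of $\Phi$. Since $\mathcal I$ has squarefree generators,
$$\mathbb P(x^\Phi\notin\mathcal I)=\mathbb P(x^\nu\notin\mathcal I).$$
The monomials in $x$ outside $\mathcal I$ form a basis of $R/\mathcal I$. By Lemma 2, in each multidegree there are no more of them than there are good vectors. All exponent vectors of a given multidegree are equally likely. Averaging over the $W_i$ therefore yields
$$\mu_p(\mathcal T)^N\le\mathbb P\Big(2\sum_{i\in A}J_i\le N\operatorname{rk}(A)+1\text{ for all }A\Big),$$
where the variables $J_i=J(\nu_i)$ are independent.

On this event, the vector with entries $\max(2J_i-1,0)/N$ lies in $\mathcal P(Z)$. Thus $\sum_iw_i(2J_i-1)\le N\Lambda$, where $\Lambda=\max_{\kappa\in\mathcal P(Z)}w^\top\kappa$. Markov's inequality and Lemma 3 give
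$$\mu_p(\mathcal T)^N\le e^{N\Lambda}\prod_ie^{3w_i}\lambda(p_i,e^{-w_i})^{N-1}.$$
Take $N$-th roots and let $N\to\infty$. ∎

*Proof of Theorem 1.* Removing a node with $\pi_i\in\{0,1\}$ leaves $H(Y)$ unchanged and can only increase $\overline Q(Y)$. A node with $z_i=0$ contributes a factor $Q_i(Y_i)$ that does not depend on $u$, and $H(Y_i)+\mathbb E\log Q_i(Y_i)\le0$. By subadditivity of entropy, it can also be removed. We may therefore assume $0<\pi_i<1$ and $z_i\ne0$ for all $i$.

We first bound a weighted version of the maximal-likelihood sum of Shtarkov (1987). Choose one embedding $u_y$ for each $y$. Represent the decoder as $\mathbf 1\{\Xi_i\le F_i(z_i^\top u)\}$, with independent uniform variables $\Xi_i$.

Fix $\Xi$. By monotonicity, there are thresholds that strictly separate the finitely many values $z_i^\top u_y$ decoded as one from those decoded as zero. The set of $y$ decoded correctly from $u_y$ is therefore contained in a family $\mathcal T$ of Theorem 4. Average over $\Xi$ and take the supremum over the $u_y$. This gives
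$$\sum_y\mu_p(y)\overline Q(y)\le\exp\Big(\max_{\kappa\in\mathcal P(Z)}w^\top\kappa\Big)\prod_i\lambda(p_i,e^{-w_i}). \tag{6}$$

Let $\kappa^*$ attain $\mathcal C(Z,\pi)$. Every $\kappa_i^*$ is positive, because $(1/n,\dots,1/n)\in\mathcal P(Z)$ and $h(\pi_i,\cdot)$ has infinite slope at zero. Put $w_i=\partial_\kappa h(\pi_i,\kappa_i^*)\ge0$. First-order optimality shows that the maximum in (6) equals $w^\top\kappa^*$.

To choose $p_i$, suppress the index $i$ and set
$$\kappa=\min(\kappa^*,2\pi\bar\pi),\qquad a=\frac{\kappa}{2\bar\pi},\qquad b=\frac{\kappa}{2\pi},\qquad p=\frac{1-b}{2-a-b}.$$
Differentiating $h$ gives $e^{-2w}=ab/((1-a)(1-b))$. Also $w\kappa^*=w\kappa$, since $w=0$ when $\kappa^*\ge2\pi\bar\pi$. With these choices,
$$T(p,e^{-w})=\frac1{2-a-b}\begin{pmatrix}1-a&\sqrt{ab}\\ \sqrt{ab}&1-b\end{pmatrix},$$
so $\lambda(p,e^{-w})=1/(2-a-b)$. Consequently,
$$w\kappa^*+\log\lambda(p,e^{-w})-\pi\log p-\bar\pi\log(1-p)=w\kappa-\pi\log(1-b)-\bar\pi\log(1-a)=h(\pi,\kappa^*). \tag{7}$$

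Jensen's inequality gives
$$H(Y)+\mathbb E\log\overline Q(Y)\le\log\sum_y\mu_p(y)\overline Q(y)-\mathbb E\log\mu_p(Y).$$
By (6) and (7), the right side is at most $\sum_ih(\pi_i,\kappa_i^*)=\mathcal C(Z,\pi)$. The last assertion follows from $I(U;Y)=H(Y)+\mathbb E\log Q_U(Y)$. ∎

*Proof of Corollary 1.* Conditional independence makes $\mathbb Q(e\mid x)$ an average of the values $Q_u(e)$, so it is at most $\overline Q(e)$. The chain rule and Theorem 1 give
$$\mathrm d_{\rm KL}(\mathbb P\|\mathbb Q)\ge-H_{\mathbb P}(E\mid X)-\mathbb E_{\mathbb P}\log\overline Q(E)\ge I_{\mathbb P}(E;X)-\mathcal C_k(\pi).\qquad ∎$$

*Proof of Theorem 2.* The upper bounds follow from Theorem 1, because $I(E;X)\le I(U;E)$ and a deterministic decoder has $H(E)=I(U;E)$. The lower bounds are trivial for $k\le216$. Otherwise put $x=k^{2/3}$ and $k'=k-4-2x>0$. Use the construction (3), with $\kappa_i\le2\pi_i\bar\pi_i$ attaining $\mathcal C_{k'}(\pi)$.

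*Dimension.* Since $\pi$ is sorted, a stretch on which $V$ is constant adds at most two switches: one at its start and one inside. At most $k-5$ switches precede the last refresh before $\tau$. From that refresh on, $\tilde Y$ has at most two stretches. If no refresh precedes $\tau$, it has at most two stretches in total. Hence $\tilde Y$ has at most $k-1$ switches.

For each such string $y$, choose a polynomial with one root between every pair of unequal neighbors, signed to be positive where $y_i=1$. Its coefficient vector $u_y\in\mathbb R^k$ satisfies $(2y_i-1)z_i^\top u_y>0$ for $z_i=(1,i,\dots,i^{k-1})^\top$.

*Frequencies.* Count time $0$ as a refresh. The last refresh up to $\min(i,\tau)$ occurs at $t\le i$ exactly when $t$ is a refresh, $\tau\ge t$, and either $\tau=t$ or $\xi_{t+1}=\dots=\xi_i=0$. This event depends only on the coins and on $\Xi_0,\dots,\Xi_{t-1}$. It is independent of $\Xi_t$. Thus $V_{\min(i,\tau)}$ is uniform, and $\mathbb E\tilde Y_i=\pi_i$.

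*Stopping probability.* Let $Y_i'=\mathbf 1\{V_{i-1}\le\pi_i\}$, $D_i=\mathbf 1\{Y_i\ne Y_i'\}$ and $D=\sum_iD_i$. Then $\mathbb ED_i=\kappa_i$. Moreover $S_n\le D+D'$, where
$$D'=\sum_{i\ge2}\mathbf 1\{Y_i'\ne Y_{i-1}\},\qquad \mathbb ED'=\pi_n-\pi_1\le1.$$
For $i<j$, given a refresh strictly between $i$ and $j$, the variables $D_i$ and $D_j$ are independent with means $\kappa_i$ and $\kappa_j$. In all cases $D_j\le\xi_j$. Hence
$$\operatorname{Cov}(D_i,D_j)\le\kappa_i\,r_j\prod_{i<l<j}(1-r_l).$$
The sum over $j>i$ is at most $\kappa_i$, so $\operatorname{Var}D\le3k$. Chebyshev's and Markov's inequalities now give
$$\mathbb P(\tau<\infty)\le\mathbb P(S_n\ge k-4)\le\frac{3k}{x^2}+\frac1x.$$

*Entropy.* Condition on all coins and uniform variables with index below $i$. On $\{\tau\ge i\}$ we have $\tilde Y_i=Y_i$. The conditional entropy of $Y_i$ is a function of $V_{i-1}$ with mean $h(\pi_i,\kappa_i)$.

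The event $\{\tau\ge i\}$ is independent of $V_{i-1}$. Indeed, given the coins, let $t$ be the last refresh before $i$. Then $V_{i-1}=\Xi_t$, while the event depends only on earlier uniform variables. The chain rule therefore yields
$$H(\tilde Y)\ge\sum_i\mathbb P(\tau\ge i)\,h(\pi_i,\kappa_i)\ge\Big(1-\frac{3k}{x^2}-\frac1x\Big)\frac{k'}k\,\mathcal C_k(\pi)\ge(1-6k^{-1/3})\,\mathcal C_k(\pi).$$
Taking $U=u_{\tilde Y}$ and zero thresholds proves part 3.

*Logistic decoding.* Take $U=\rho\,u_{\tilde Y}$, and choose each $\alpha_i$ so that $\mathbb P(E_i=1)=\pi_i$. The two error events $\{E_i>\tilde Y_i\}$ and $\{E_i<\tilde Y_i\}$ then have equal probability.

Let $\delta>0$ be the smallest of the finitely many values $|z_i^\top u_y|$. If $\alpha_i\le0$, the first error has probability at most $e^{-\rho\delta}$. If $\alpha_i\ge0$, the second does. Hence $\mathbb P(E\ne\tilde Y)\to0$ as $\rho\to\infty$.

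Finally, let $X=b^\top U+\epsilon$, where $\epsilon$ is standard normal and $b$ makes the values $b^\top u_y$ distinct. Then $\tilde Y$ can be recovered from $X$ with probability tending to one. Data processing and continuity of mutual information on finite alphabets give $\liminf_{\rho\to\infty}I(E;X)\ge H(\tilde Y)$. This proves parts 1 and 2. ∎

*Proof of Theorem 3.* For the upper bound, apply Theorem 1 and let $x_g$ be the sum of the $\kappa_i$ in group $g$.

For the lower bound, we may assume $\varepsilon=(G/k_0)^{1/4}<1/8$. Let $x$ attain $\mathcal C^*$. The constant vector with entries $k_0/G$ is feasible, and hence so is the integer vector
$$m_g=\big\lfloor(1-\varepsilon)x_g+\varepsilon k_0/G\big\rfloor.$$
Since $\varepsilon k_0/G=\varepsilon^{-3}$, we have $m_g\ge(1-\varepsilon)x_g$ and $m_g\ge\varepsilon^{-3}-1$.

Rado's (1942) theorem states that finitely many finite sets of vectors have linearly independent representatives if any $j$ of the sets together span dimension at least $j$. Apply it to $m_g$ copies of a basis of each $L_g$. We obtain jointly independent vectors $v_{g,l}\in L_g$ for $l\le m_g$.

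Run the generator from part 3 of Theorem 2 independently in each group, in dimension $m_g$. Express its node embeddings in the basis $(v_{g,l})_l$. By linear independence, one can choose $U$ so that the numbers $v_{g,l}^\top U$ are the required latent coordinates in every group. The entropies add, giving
$$I(U;Y)\ge\sum_g(1-6m_g^{-1/3})\,\mathcal C_{m_g}(\pi^g)\ge(1-7\varepsilon)(1-\varepsilon)\,\mathcal C^*\ge(1-8\varepsilon)\,\mathcal C^*.\qquad ∎$$
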